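\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsfonts, amsthm}
\usepackage[english]{babel}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\vspace{-30pt}\large\textbf{A covariance bound for empirical processes of associated variables\\ and the critical exponents of the invariance principle in $\mathsf{L}_p$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be associated random variables, each uniform on $[0,1]$. Without assuming stationarity, we bound the mean square of the $\mathsf{L}_p$ norm of their unnormalised empirical process by a constant times $\sum_{i,j}\varphi_p(\cov(X_i,X_j))$. Here $\varphi_p(c)=c^{2/3}$ for $1\le p<3$ and $\varphi_p(c)=c^{(p+1)/(2p)}$ for $3<p<\infty$. For $p=3$ and for the uniform norm the powers are $2/3$ and $1/2$, with additional logarithmic factors. All these powers are optimal. Under uniform summability of the same terms we obtain invariance principles on arbitrary index sets. For strictly stationary associated uniform sequences, covariance decay $\mathcal{O}(k^{-\alpha})$ guarantees the invariance principle in $\mathsf{L}_p$ exactly when $\alpha>\max\{3/2,\,2p/(p+1)\}$, and in the Skorokhod space exactly when $\alpha>2$. If in addition the variables are pairwise stochastically increasing, summable covariances suffice for every finite $p$.
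\end{abstract}

\textbf{Introduction}

Much of the asymptotic behaviour of associated random variables can be read off their covariances. The model result is Newman's central limit theorem \cite{N1980}, which asks of a strictly stationary associated sequence only that its covariances be summable. The monographs \cite{BS2007} and \cite{O2012} contain many results of this kind. Empirical distribution functions fit this scheme less readily, because indicators are not Lipschitz. The basic question is how small the covariances must be in order to control them.

Consider a strictly stationary associated sequence with uniform marginals and covariances of order $k^{-\alpha}$. Its empirical process was shown to converge in the Skorokhod space for $\alpha>15/2$ in \cite{Y1993}, for $\alpha>(3+\sqrt{33})/2$ in \cite{SY1996}, and for $\alpha>4$ in \cite{L2000}. Demichev \cite{D2015}, whose note is our starting point, reached $\alpha>(5+\sqrt{17})/4$ when the variables are pairwise stochastically increasing. Finite-dimensional convergence and covariances of indicators were studied in \cite{D2014}. For convergence in $\mathsf{L}_p$, $p>2$, Oliveira and Suquet \cite{OS1998} required $\alpha>3p/2$, and Morel and Suquet \cite{MS2002} gave a criterion for $\mathsf{L}_2$ in terms of the bivariate distributions. Outside the setting of stationary sequences, \cite{LS2017} treats dependence described by a graph. In \cite{CC2023} a field is sampled along a sequence of sites, and the authors prove a Glivenko--Cantelli theorem under association and an invariance principle under independence.

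Our main result is a finite-sample bound for the $\mathsf{L}_p$ norm of a weighted empirical process, $1\le p\le\infty$. It holds for every associated family of uniform variables and involves only the entries of the covariance matrix. No stationarity is assumed, and the index set carries no order or metric. We deduce invariance principles from it and show by an example that the powers of the covariances in the bound cannot be improved. For stationary sequences the critical exponent in $\mathsf{L}_p$ turns out to be $3/2$ for $p\le3$ and $2p/(p+1)$ for $p\ge3$. The case $p=\infty$ contains the invariance principle of \cite{D2015}, with the assumption on the pairs removed.

\textbf{Invariance principle}

A family $\mathsf{X}=\{X_i,\;i\in T\}$ is \emph{associated} \cite{EPW1967} if any two bounded coordinate-wise nondecreasing functions of finitely many of its members are nonnegatively correlated. Independent variables are associated, and the property is preserved by nondecreasing transformations and by limits. If $T$ is finite and $\mathsf{X}$ is associated and square-integrable, then for Lipschitz $f,g:\mathbb{R}^T\to\mathbb{R}$
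\begin{equation}
|\cov(f(\mathsf{X}),g(\mathsf{X}))|\le\sum_{i,j\in T}\Lip_i(f)\Lip_j(g)\,\cov(X_i,X_j), \label{lip}
\end{equation}
where $\Lip_i$ is the Lipschitz constant in the $i$-th coordinate \cite[Theorem 1.5.3]{BS2007}.

From now on $\mathsf{X}$ is associated and each $X_i$ is uniform on $[0,1]$. A common continuous distribution function $F$ is covered by passing to $F(X_i)$. Put $c_{ij}=\cov(X_i,X_j)\in[0,1/12]$. For weights $a_i\ge0$, finitely many of which are nonzero, set
\begin{equation}
S(t)=\sum_{i\in T}a_i\left(\I\{X_i\le t\}-t\right),\qquad t\in[0,1]. \label{S}
\end{equation}
We write $\|\cdot\|_p$ for the norm of $\mathsf{L}_p([0,1])$. The symbol $\mathsf{B}_p$ stands for this space if $p<\infty$ and for the Skorokhod space $D([0,1])$ if $p=\infty$. Maximum and minimum are denoted by $\vee$ and $\wedge$, and $x_\pm=(\pm x)\vee0$. Define
$$\gamma_p=\frac23\wedge\left(\frac12+\frac1{2p}\right),\qquad
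\varphi_p(c)=\begin{cases}c^{\gamma_p},&p\ne3,\;p\ne\infty,\\ c^{2/3}\log(1/c),&p=3,\\ c^{1/2}\log^3(1/c),&p=\infty,\end{cases}$$
for $0<c\le1/12$, and let $\varphi_p(0)=0$. Note that $\varphi_p(c)\ge c^{2/3}$ in all cases.

\textbf{Theorem 1}. \emph{Let $1\le p\le\infty$. There is a constant $K$, depending only on $p$, such that for every finite associated family of uniform variables and all weights $a_i\ge0$}
\begin{equation}
\E\|S\|_p^2\le K\sum_{i,j}a_ia_j\,\varphi_p(c_{ij}). \label{main}
\end{equation}

For independent variables, equal weights and $p=\infty$ this is the order given by the Dvoretzky--Kiefer--Wolfowitz inequality. The bound extends to weights of both signs, with $|a_ia_j|$ on the right, by splitting the sum (\ref{S}) in two.

Now let $T$ be countable, and let $S_n$ be the process (\ref{S}) with finitely supported weights $a_{n,i}\ge0$ such that
\begin{equation}
\sum_ia_{n,i}^2=1,\qquad \max_ia_{n,i}\to0,\quad n\to\infty. \label{weights}
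\end{equation}

\textbf{Theorem 2}. \emph{Let $1\le p\le\infty$ and $\sup_i\sum_j\varphi_p(c_{ij})<\infty$. If $p<\infty$, suppose also that
\begin{equation}
\sup_i\sum_j\varphi_p(c_{ij})\,\I\{c_{ij}\le\tau\}\to0,\qquad\tau\to0. \label{tail}
\end{equation}
Then under $(\ref{weights})$ the sequence $S_n$ is tight in $\mathsf{B}_p$, and all its weak limit points are centered Gaussian. It converges weakly provided that $\var\int_0^1h(t)S_n(t)\,dt$ converges for every bounded measurable $h$. If $p=\infty$, the limit points have continuous paths, and along a weakly convergent subsequence the covariance functions converge pointwise to that of the limit.}

Triangular arrays are included, since their rows can be regarded as independent parts of one family. For a stationary field on any countable group, amenable or not, (\ref{tail}) follows from the convergence of the series. The weights may also be normalised local times of a sampling sequence, as in \cite{CC2023}.

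The additional hypothesis of \cite{D2015} reads as follows.

{\sf(SI)} For all $i\ne j$ and all $x$, the probability $\Prob(X_i>x\,|\,X_j=y)$ is nondecreasing in $y$.

\textbf{Theorem 3}. \emph{If {\sf(SI)} holds and $1\le p<\infty$, then Theorems 1 and 2 remain true with $\varphi_p(c)$ replaced by $c$. In particular,}
$$\var\sum_ia_iX_i\le\E\|S\|_p^2\le K\,\var\sum_ia_iX_i.$$

For $T=\mathbb{Z}$ let $G_n(t)=n^{-1/2}\sum_{k=1}^n(\I\{X_k\le t\}-t)$ be the usual empirical process.

\textbf{Theorem 4}. \emph{Let $1\le p\le\infty$, and let $\varphi\ge0$ be a nondecreasing function on $[0,1]$ with $\liminf_{c\to0}\varphi(c)/c^{\gamma_p}=0$. There is a strictly stationary associated sequence of uniform variables such that
$$\cov(X_0,X_k)\le k^{-1/\gamma_p},\quad k\in\mathbb{N},\qquad\qquad\sum_{k\in\mathbb{N}}\varphi(\cov(X_0,X_k))<\infty,$$
and $\|G_n\|_p\to\infty$ in probability.}

Thus for finite $p\ne3$ the function $\varphi_p$ in Theorems 1 and 2 has the best possible order at zero. For $p=3$ and $p=\infty$ the power is the best possible, but we do not know whether a logarithmic factor is needed.

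\textbf{Corollary 1}. \emph{Let $\{X_k,\;k\in\mathbb{Z}\}$ be a strictly stationary associated sequence of uniform variables, and let $1\le p\le\infty$.}

(i) \emph{If $\sum_k\varphi_p(\cov(X_0,X_k))<\infty$, then $G_n$ converges weakly in $\mathsf{B}_p$ to a centered Gaussian process with covariance function
$$\Gamma(s,t)=\sum_{k\in\mathbb{Z}}\cov(\I\{X_0\le s\},\I\{X_k\le t\}).$$
For $p<\infty$ this formula is understood almost everywhere.}

(ii) \emph{If $p<\infty$ and {\sf(SI)} holds, it is enough that $\sum_k\cov(X_0,X_k)<\infty$.}

(iii) \emph{Without {\sf(SI)}, the condition $\cov(X_0,X_k)=\mathcal{O}(k^{-\alpha})$ ensures the convergence in {\rm(i)} for all such sequences if and only if $\alpha>1/\gamma_p$.}

\textbf{Proof}. The terms of $\Gamma$ are nonnegative, and $\iint\Gamma=\sum_k\cov(X_0,X_k)<\infty$. Hence $\var\int hG_n\to\iint h(s)h(t)\Gamma(s,t)\,ds\,dt$ for bounded $h$, and the covariance functions of $G_n$ increase pointwise to $\Gamma$. So (i) and (ii) follow from Theorems 2 and 3. Since $\varphi_p(c)=\mathcal{O}(c^\gamma)$ for each $\gamma<\gamma_p$, (iii) follows from (i) and from Theorem 4 with $\varphi=0$. $\square$

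A general index set cannot be cut into nearly independent blocks, so we work with one variable at a time. For an integer $m\ge0$ we always write $\delta=2^{-m}$ and consider the hat functions
$$u_{m,l}(x)=(1-|x/\delta-l|)_+,\qquad l\in\mathbb{Z}.$$
They add up to one, vanish on $[0,1]$ unless $0\le l\le2^m$, and satisfy $\E u_{m,l}(X_i)\le\delta$. For $A\subset T$ put
$$Z(f)=\sum_{i\in T}a_i(f(X_i)-\E f(X_i)),\qquad d_{m,l}(A)=\sum_{i\in A}a_i(u_{m,l}(X_i)-\E u_{m,l}(X_i)).$$
The sequence $(d_{m,l}(A))_{l\in\mathbb{Z}}$ is denoted by $d_m(A)$, and $A$ is omitted when $A=T$. In Lemmas 1--3 the set $T$ is finite. The letter $K$ denotes constants that depend only on $p$ (in Lemma 3, only on $\gamma$).

Let $\tilde u_{m,l}(x)=\int_0^x|u_{m,l}'(y)|\,dy$ and $\mu_{ij}^l=\cov(X_i,\tilde u_{m,l}(X_j))\ge0$. Since $\sum_l\tilde u_{m,l}(x)=2x/\delta$, we have
\begin{equation}
\sum_l\mu_{ij}^l=2c_{ij}/\delta. \label{mu}
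\end{equation}
The function $\tilde u_{m,l}$ is nondecreasing, and $u_{m,l}$ is a $1$-Lipschitz function of $\tilde u_{m,l}$. Applying (\ref{lip}) to the associated family formed by $X_i$ and all $\tilde u_{m,l}(X_j)$, we get for Lipschitz $v$ and $g$
\begin{equation}
\cov\big(v(X_i),\,g(u_{m,l}(X_j),\,j\in T)\big)\le\Lip(v)\sum_j\Lip_j(g)\,\mu_{ij}^l. \label{local}
\end{equation}

The next lemma is the key step. As in Stein's method, we remove from a sum the terms strongly correlated with $X_i$. We do so in layers, and for each layer we replace the hat at $X_i$ by a wider hat with a smaller Lipschitz constant. This is allowed because, for upper deviations, every layer makes a nonnegative contribution.

\textbf{Lemma 1}. \emph{Let $u=u_{m,l}$, $w_i\ge0$ and $U=\sum_iw_iu(X_i)$. For any numbers $y_{ij}\ge0$ and any $z\in\mathbb{R}$}
$$\cov(U,(U-z)_+)\le2\sum_{i,j}w_iw_j\left(y_{ij}\,\E\,u(X_j)\I\{U>z\}+\frac{\mu_{ij}^l}{\delta\vee y_{ij}\vee y_{ij}^2}\right).$$

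\textbf{Proof}. Fix $i$. Put $h_r=2^r\delta$ and
$$U_r=\sum_{j:\,y_{ij}\le h_r}w_ju(X_j),\quad0\le r\le m,\qquad U_{m+1}=U.$$
Then $(U-z)_+=\Delta_0+\dots+\Delta_{m+1}$, where $\Delta_0=(U_0-z)_+$ and $\Delta_r=(U_r-z)_+-(U_{r-1}-z)_+$. For $r\ge1$ we have $0\le\Delta_r\le(U_r-U_{r-1})\I\{U>z\}$, and every index $j$ present in $U_r-U_{r-1}$ satisfies $h_r<2y_{ij}$. Therefore
\begin{equation}
\sum_{r=1}^{m+1}h_r\E\Delta_r\le2\sum_jw_jy_{ij}\,\E\,u(X_j)\I\{U>z\}. \label{layers}
\end{equation}
For $r\le m$ the variable $\Delta_r$ is a function of those $u(X_j)$ for which $y_{ij}\le h_r$, with Lipschitz constants at most $w_j$. Let $v_r(x)=(1-|x-l\delta|/h_r)_+$. Then $u=v_0\le v_r$ and $\E v_r(X_i)\le h_r$, and (\ref{local}) gives
$$\cov(v_r(X_i),\Delta_r)\le e_r:=h_r^{-1}\sum_{j:\,y_{ij}\le h_r}w_j\mu_{ij}^l,\qquad0\le r\le m.$$
Thus $\cov(u(X_i),\Delta_0)\le e_0$, while for $1\le r\le m$
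$$\cov(u(X_i),\Delta_r)\le\E\,u(X_i)\Delta_r\le\E\,v_r(X_i)\Delta_r\le h_r\E\Delta_r+e_r.$$
For the last layer, $\cov(u(X_i),\Delta_{m+1})\le\E\Delta_{m+1}\le h_{m+1}\E\Delta_{m+1}$. The sum of $h_r^{-1}$ over those $r\in\{0,\dots,m\}$ for which $h_r\ge y$ vanishes if $y>1$, and is at most $2/(\delta\vee y)$ if $y\le1$. Hence
$$\sum_{r=0}^me_r\le2\sum_j\frac{w_j\mu_{ij}^l}{\delta\vee y_{ij}\vee y_{ij}^2}.$$
Together with (\ref{layers}) this bounds $\cov(u(X_i),(U-z)_+)$. It remains to multiply by $w_i$ and sum over $i$. $\square$

\textbf{Lemma 2}. \emph{Let $\lambda>0$ and $b_{ij}\ge0$ satisfy $\sum_{i,j}a_ia_jb_{ij}\le\lambda^2$ and $\max_j\sum_ia_ib_{ij}\le\lambda\delta$. Then}
$$\sum_l\E(d_{m,l}-30\lambda)_+^2\le80\sum_{i,j}a_ia_j\frac{c_{ij}}{\delta^2\vee b_{ij}\vee(b_{ij}^2/\delta)}.$$

\textbf{Proof}. We use the following fact twice. If $g\ge0$ is a nonincreasing Lipschitz function on $[0,1]$, then
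\begin{equation}
g(x)\le-\frac{x}{10}\,g'(x)+\frac{B}{x^4}\quad\text{a.e.}\qquad\text{implies}\qquad g(1)\le10B. \label{ode}
\end{equation}
Indeed, put $J=\int_0^1x^4g(x)\,dx$. Multiplying by $x^4$ and integrating by parts, we get $J\le J/2+B$, and $g(1)\le5J$.

Replacing $a_i$ by $a_i/\lambda$, we may take $\lambda=1$. Fix $l$, write $u=u_{m,l}$ and $d=d_{m,l}$, and put
$$y_{ij}=\frac{b_{ij}}\delta,\qquad\rho_j=\sum_ia_iy_{ij},\qquad R=\sum_ja_j\rho_ju(X_j),\qquad Q=\sum_{i,j}\frac{a_ia_j\mu_{ij}^l}{\delta\vee y_{ij}\vee y_{ij}^2}.$$
By the assumptions, $\rho_j\le1$ and $\E R\le1$.

Let $0<s\le1$. Apply Lemma 1 with the weights $w_i=a_i\rho_i\le a_i$ and the numbers $sy_{ij}$. If $z\ge2$, then $R-\E R\ge R/2$ on $\{R>z\}$, and we obtain
$$\E R(R-z)_+\le4s\,\E R\,\I\{R>z\}+4s^{-2}Q.$$
Take $z=2+40x$ and $s=x$. The function $g(x)=\E R(R-2-40x)_+$ has derivative $-40\,\E R\,\I\{R>z\}$ a.e., so it satisfies the hypothesis of (\ref{ode}) with $B=4Q$. Hence $\E(R-42)_+\le g(1)/42\le Q$.

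Next apply Lemma 1 with the weights $a_i$ and the numbers $sy_{ij}$. For $z>0$ it gives
$$\E\,d(d-z)_+\le2s\,\E R\,\I\{d>z\}+2s^{-2}Q\le84s\,\Prob(d>z)+4s^{-2}Q.$$
Take $z=30x$, $s=x^2$ and $g(x)=\E\,d(d-30x)_+$. Now $-g'(x)=30\,\E\,d\,\I\{d>z\}\ge900x\,\Prob(d>z)$ a.e., so (\ref{ode}) applies again with $B=4Q$. Thus $\E(d-30)_+^2\le g(1)\le40Q$. Summation over $l$ and (\ref{mu}) complete the proof. $\square$

For $k\in\mathbb{N}$ and a finitely supported real sequence $x=(x_l)$, let $|x|_k$ be the quadratic mean of the $k$ largest of the numbers $(x_l)_+$. This functional is nondecreasing and subadditive in $x$. The next lemma bounds $|d_m|_k$ with no restriction on the individual sums $\sum_ia_ib_{ij}$. Indices for which they are too large are treated on a coarser scale.

\textbf{Lemma 3}. \emph{Let $1/2<\gamma<1$ and $\omega(x)=x\wedge x^\gamma$. For all $m\ge0$ and $k\in\mathbb{N}$}
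$$\E|d_m|_k^2\le K\Lambda^2,\qquad\text{\emph{where}}\quad\Lambda^2=\delta^2\sum_{i,j}a_ia_j\,\omega\left(\frac{c_{ij}}{k\delta^4}\right).$$

\textbf{Proof}. We may assume that not all the weights vanish, so that $\Lambda>0$. Put $x_{ij}=c_{ij}/(k\delta^4)$ and $\rho_j=\delta\sum_ia_i\omega(x_{ij})$. Then $\delta\sum_ja_j\rho_j=\Lambda^2$. Split $T$ into the sets
$$T_0=\{j:\rho_j\le\Lambda\},\qquad T_\nu=\{j:4^{\gamma(\nu-1)}\Lambda<\rho_j\le4^{\gamma\nu}\Lambda\},\quad\nu\in\mathbb{N},$$
and write $\delta_\nu=2^\nu\delta$, $\Lambda_\nu=2^{(1-2\gamma)\nu}\Lambda$. Since $\sum_\nu\Lambda_\nu\le K\Lambda$, it suffices to prove that
\begin{equation}
\E|d_m(T_\nu)|_k^2\le K\Lambda_\nu^2,\qquad\nu\ge0. \label{classes}
\end{equation}

Let $0\le\nu\le m$ and $b_{ij}=\delta_\nu^2\,\omega(16^{-\nu}x_{ij})$. As $\omega(16^{-\nu}x)\le16^{-\gamma\nu}\omega(x)$, we have
$$\sum_{i,j}a_ia_jb_{ij}\le\Lambda_\nu^2,\qquad\sum_ia_ib_{ij}\le2^{(2-4\gamma)\nu}\delta\rho_j\le\Lambda_\nu\delta_\nu,\quad j\in T_\nu.$$
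Moreover, $x/(1\vee\omega(x))\le\omega(x)$, whence $c_{ij}/(\delta_\nu^2\vee b_{ij})\le kb_{ij}$. Lemma 2, applied to the index set $T_\nu$ at level $m-\nu$, gives
\begin{equation}
\E|d_{m-\nu}(T_\nu)|_k^2\le2(30\Lambda_\nu)^2+\frac2k\sum_l\E(d_{m-\nu,l}(T_\nu)-30\Lambda_\nu)_+^2\le K\Lambda_\nu^2. \label{coarse}
\end{equation}
For $\nu=0$ this is (\ref{classes}). For $\nu\ge1$ the definition of $T_\nu$ yields
\begin{equation}
\delta_\nu\sum_{j\in T_\nu}a_j\le4\Lambda_\nu. \label{mass}
\end{equation}
If $\nu>m$, then $\delta_\nu>1$, and (\ref{classes}) follows from (\ref{mass}) alone.

Finally, let $1\le\nu\le m$. Put
$$V_{ll'}=\sum_{j\in T_\nu}a_ju_{m,l}(X_j)u_{m-\nu,l'}(X_j),\qquad V_l=\sum_{l'}V_{ll'},\qquad V'_{l'}=\sum_lV_{ll'}.$$
These variables are nonnegative, and for each $l$ at most three of the $V_{ll'}$ are nonzero. So for any set $J$ of $k$ indices there is a set $J'$ of at most $3k$ indices with $\sum_{l\in J}V_l^2\le3\sum_{l'\in J'}(V'_{l'})^2$. Hence $|V|_k\le3|V'|_k$. As the hats add up to one, $d_m(T_\nu)=V-\E V$ and $d_{m-\nu}(T_\nu)=V'-\E V'$. By (\ref{mass}), $\E V'_{l'}\le4\Lambda_\nu$, and therefore
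$$|d_m(T_\nu)|_k\le|V|_k\le3\,|d_{m-\nu}(T_\nu)|_k+12\Lambda_\nu.$$
Now (\ref{classes}) follows from (\ref{coarse}). $\square$

\textbf{Proof of Theorem 1 for $p<\infty$}. For $p\le2$ we have $\|S\|_p\le\|S\|_2$ and $\varphi_p=\varphi_2$, so let $p\ge2$. Like Oliveira and Suquet, we use the Haar expansion. Let $P_m$ be the operator of averaging over the dyadic intervals of length $2^{-m}$, let $P_{-1}=0$, and put $S^{(m)}=P_mS-P_{m-1}S$. Direct integration shows that $S^{(0)}=d_{0,0}$ and that, for $m\ge1$ and odd $l$ between $0$ and $2^m$,
\begin{equation}
|S^{(m)}(t)|=|d_{m,l}|/2\qquad\text{for a.e. }t\in[(l-1)\delta,(l+1)\delta]. \label{haar}
\end{equation}
Set $N_m^\pm=\big(\delta\sum_l(d_{m,l})_\pm^p\big)^{1/p}$. The functions $S^{(m)}$ are martingale differences on $[0,1]$. By the square function inequality \cite{B1966} and Minkowski's inequality,
\begin{equation}
\|S-P_MS\|_p^2\le K\sum_{m>M}\|S^{(m)}\|_p^2\le K\sum_{m>M}\left((N_m^+)^2+(N_m^-)^2\right),\qquad M\ge-1. \label{square}
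\end{equation}

Lemma 3 controls only the positive parts, so we first bound $N_m^-$ in terms of them. Let $q=\lceil2p\rceil$. For $m\ge q$ we have $d_{m-q}=\Theta d_m$, where $\Theta$ is the matrix with entries $\Theta_{ll'}=u_{m-q,l}(l'\delta)\ge0$. Its row sums equal $2^q$, its column sums equal $1$, and each column contains an entry not less than $1/2$. Hence $\frac12\|x\|_{\ell_p}\le\|\Theta x\|_{\ell_p}\le2^q\|x\|_{\ell_p}$ for nonnegative $x$. Since $\Theta(d_m)_-\le(d_{m-q})_-+\Theta(d_m)_+$, we obtain
$$N_m^-\le2^{1-q/p}N_{m-q}^-+2^{q+1}N_m^+\le\tfrac12N_{m-q}^-+2^{q+1}N_m^+.$$
For $m<q$ the identity $\sum_ld_{m,l}=0$ gives $N_m^-\le2^qN_m^+$. By iteration and the Cauchy--Schwarz inequality, $(N_m^-)^2\le K\sum_{0\le\nu\le m/q}2^{-\nu}(N_{m-\nu q}^+)^2$. Thus (\ref{square}) implies
\begin{equation}
\|S-P_MS\|_p^2\le K\sum_{m\ge0}\left(1\wedge2^{(m-M)/q}\right)(N_m^+)^2. \label{onesided}
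\end{equation}

At most $2^m$ of the numbers $d_{m,l}$ are positive. When they are arranged in decreasing order, those of ranks $k,\dots,2k-1$ do not exceed $|d_m|_k$. Taking $k=2^{m-r}$ and using $2/p\le1$, we get
$$(N_m^+)^2\le\sum_{r=0}^m2^{-2r/p}\,|d_m|^2_{2^{m-r}}.$$
Fix $\gamma\in(1/2,\gamma_p)$. Lemma 3 and (\ref{onesided}) give
\begin{equation}
\E\|S-P_MS\|_p^2\le K\sum_{i,j}a_ia_j\psi_M(c_{ij}), \label{Lp}
\end{equation}
where
$$\psi_M(c)=\sum_{r\ge0}2^{-2r/p}\sum_{m\ge r}\left(1\wedge2^{(m-M)/q}\right)4^{-m}\omega(2^r8^mc).$$
Since $\gamma<2/3$, summation of geometric series shows that
$$\sum_{m\ge r}4^{-m}\omega(2^r8^mc)\le K\left((2^rc)^{2/3}\wedge4^{-r}(16^rc)^\gamma\right).$$
Therefore
$$\psi_M(c)\le K\sum_{r\ge0:\,16^rc\le1}2^{r(2/3-2/p)}c^{2/3}+K\sum_{r\ge0:\,16^rc>1}2^{-r(2+2/p-4\gamma)}c^\gamma.$$
The first sum is at most a constant times $c^{2/3}$, $c^{2/3}\log(1/c)$ or $c^{(p+1)/(2p)}$, according as $p<3$, $p=3$ or $p>3$. The second sum is at most $Kc^{(p+1)/(2p)}$, because $4\gamma<2+2/p$. So $\psi_M\le K\varphi_p$ for all $M\ge-1$, and (\ref{Lp}) with $M=-1$ gives (\ref{main}). $\square$

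\textbf{Proof of Theorem 1 for $p=\infty$}. We use a chaining in which each index is stopped at its own level, in the spirit of the truncation in \cite{O1987}. Discard the indices with $a_j=0$ and put $r_j=\sum_ia_i\varphi_\infty(c_{ij})>0$. Suppose first that for some integer $M\ge0$
\begin{equation}
\sum_ja_jr_j\le1,\qquad\max_jr_j\le2^{-M}. \label{norm}
\end{equation}
Let $m_j\ge M$ be the largest $m$ such that $r_j\le(m+1)2^{-m}$. Put
$$A_m=\{j:m_j\ge m\},\qquad A'_m=\{j:m_j=m\},\qquad D_m(A)=\max_l\,(d_{m,l}(A))_+.$$
At level $m$ take $b_{ij}=c_{ij}^{1/2}\wedge(\delta c_{ij})^{1/3}$. Then
$$\frac{c_{ij}}{\delta^2\vee b_{ij}\vee(b_{ij}^2/\delta)}\le b_{ij}\le K(m+1)^{-3}\varphi_\infty(c_{ij}).$$
The second inequality holds because $\log(1/c_{ij})\ge(m+1)/2$ if $0<c_{ij}\le\delta$, and $b_{ij}\le c_{ij}^{1/2}\delta^{1/6}$ if $c_{ij}>\delta$. For $j\in A_m$ we have $r_j\le(m+1)\delta$. So Lemma 2 applies to any index set $A\subset A_m$ with $\lambda=K(m+1)^{-3/2}$, and it yields
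\begin{equation}
\E D_m(A)^2\le K(m+1)^{-3},\qquad A\subset A_m. \label{Dm}
\end{equation}
Furthermore, $r_j>(m_j+2)2^{-m_j-1}$, whence $\sum_ja_j2^{-m_j}\le2/(M+2)$. Consequently, the variable
$$\Xi=2\sum_{m\ge M}\left(D_m(A_m)+D_m(A'_m)\right)+2\sum_ja_j2^{-m_j}$$
satisfies $\E\Xi^2\le K/(M+1)$.

For $t\in[0,1]$ and $l_0=\lfloor t/\delta\rfloor$ define
$$f^-_{m,t}=\sum_{l<l_0}u_{m,l},\qquad f^0_{m,t}=u_{m,l_0}+u_{m,l_0+1},\qquad f^+_{m,t}=\sum_{l>l_0+1}u_{m,l}.$$
These three functions add up to one, $\E f^0_{m,t}(X_j)\le2\delta$, and
$$f^-_{m,t}(x)\le\I\{x\le t\}\le f^-_{m,t}(x)+f^0_{m,t}(x),\qquad f^+_{m,t}(x)\le\I\{x>t\}\le f^+_{m,t}(x)+f^0_{m,t}(x).$$
The identity $u_{m-1,l}=\frac12u_{m,2l-1}+u_{m,2l}+\frac12u_{m,2l+1}$ shows that each of the differences $f^\pm_{m,t}-f^\pm_{m-1,t}$ is a combination of at most two hats $u_{m,l}$ with coefficients in $[0,1]$. Apply the two-sided bounds to $X_j$ with $m=m_j$, and expand $f^\pm_{m_j,t}$ telescopically down to level $M$. After centering and summing over $j$ we obtain
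\begin{equation}
S(t)\le Z(f^-_{M,t})+\Xi,\qquad-S(t)\le Z(f^+_{M,t})+\Xi,\qquad t\in[0,1]. \label{chain}
\end{equation}

To prove (\ref{main}), normalise the weights so that $\sum_ja_jr_j=1$. The indices with $r_j>1$ have total weight at most $1$, so they contribute at most $1$ to $\|S\|_\infty$. After their removal (\ref{norm}) holds with $M=0$. For $t<1$ the functions $f^\pm_{0,t}$ vanish on $[0,1]$, and $S(1)=0$. So by (\ref{chain}) the remaining indices contribute at most $\Xi$. $\square$

To identify the limits we need a central limit theorem for Lipschitz functions. Its proof is the standard Stein argument, see \cite{B1982} and, for associated variables, \cite{GW2018}. We write $Z_n$ for the functional $Z$ with the weights $a_{n,i}$.

\textbf{Lemma 4}. \emph{Assume $(\ref{weights})$. Suppose that $\chi_0=\sup_i\sum_jc_{ij}<\infty$ and that $\eta(\tau)=\sup_i\sum_jc_{ij}\I\{c_{ij}\le\tau\}\to0$ as $\tau\to0$. Then for every Lipschitz $f$ the variances $\sigma_n^2=\var\,Z_n(f)$ are bounded, and the characteristic functions $\Phi_n$ of $Z_n(f)$ satisfy $\Phi_n(x)-e^{-\sigma_n^2x^2/2}\to0$, $x\in\mathbb{R}$.}

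\textbf{Proof}. By (\ref{weights}), for any symmetric array $e_{ij}\ge0$
\begin{equation}
\sum_{i,j}a_{n,i}a_{n,j}e_{ij}\le\sup_i\sum_je_{ij}. \label{schur}
\end{equation}
Let $\Lip(f)\le1$. Then $\sigma_n^2\le\chi_0$ by (\ref{lip}) and (\ref{schur}). Fix $\tau>0$ and put
$$\varepsilon_n=\max_ia_{n,i},\qquad Y_i=a_{n,i}(f(X_i)-\E f(X_i)),\qquad V_i=\sum_{j:\,c_{ij}>\tau}Y_j,\qquad Q=\sum_iY_iV_i.$$
Each $V_i$ has at most $D=\chi_0/\tau$ terms, so $|V_i|\le D\varepsilon_n$ and $\sum_i|Y_i|V_i^2\le D^2\varepsilon_n$. As a function of $X_j$, the variable $Q$ has Lipschitz constant at most $2D\varepsilon_na_{n,j}$. By (\ref{lip}) and (\ref{schur}), $\var\,Q\le4D^2\varepsilon_n^2\chi_0$ and $|\E Q-\sigma_n^2|\le\eta(\tau)$.

Write $Z=Z_n(f)$, and let $g$ be a function with $|g'|\le1$ and $|g''|\le1$. Again by (\ref{lip}), $\sum_i|\E Y_ig(Z-V_i)|\le\eta(\tau)$. Taylor's formula for $g(Z)-g(Z-V_i)$ now gives
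$$|\E Zg(Z)-\sigma_n^2\E g'(Z)|\le\eta(\tau)+D^2\varepsilon_n+\E|Q-\sigma_n^2|\le2\eta(\tau)+(D^2+2D\sqrt{\chi_0})\,\varepsilon_n.$$
Let $n\to\infty$ and then $\tau\to0$. Taking for $g$ multiples of sines and cosines, we see that $\Phi_n'(x)+\sigma_n^2x\Phi_n(x)\to0$ uniformly on bounded sets. It remains to multiply by $e^{\sigma_n^2x^2/2}$ and integrate. $\square$

\textbf{Proof of Theorem 2}. Put $\chi=\sup_i\sum_j\varphi_p(c_{ij})$. Lemma 4 applies, since $c\le c^{1/3}\varphi_p(c)$. For bounded $h$ we have $\int hS_n=Z_n(f)$ with the Lipschitz function $f(x)=\int_x^1h$. So for every limit point $G$ the variable $\int hG$ is centered Gaussian, and its variance is the limit of $\var\int hS_n$ along the subsequence. Hence $G$ is centered Gaussian, and these variances determine its law. It remains to prove tightness and the last assertion of the theorem.

Let $p<\infty$. We may assume $p\ge2$. The functions $\psi_M\le K\varphi_p$ are nondecreasing, and $\psi_M(1/12)\to0$ as $M\to\infty$ by dominated convergence. By (\ref{Lp}) and (\ref{schur}), for each $\tau>0$
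$$\sup_n\E\|S_n-P_MS_n\|_p^2\le K\sup_i\sum_j\varphi_p(c_{ij})\I\{c_{ij}\le\tau\}+K\chi\tau^{-2/3}\psi_M(1/12).$$
In view of (\ref{tail}), the left-hand side tends to zero as $M\to\infty$. The operators $P_M$ have finite rank and $\E\|S_n\|_p^2\le K\chi$, so the sequence $S_n$ is tight.

Let $p=\infty$ and fix $M$. For large $n$ the weights $a_{n,i}/\sqrt\chi$ satisfy (\ref{norm}). By Lemma 4, every subsequence has a further subsequence along which the vector $(d_{M,l})_{0\le l\le2^M}$ converges in law, together with its second moments, to a centered Gaussian vector. In particular, the squares of its coordinates are uniformly integrable. The limit vector is symmetric, so (\ref{Dm}) with $m=M$ controls its negative parts as well as its positive parts. Hence
$$\limsup_{n\to\infty}\E\max_ld_{M,l}^2\le K\chi(M+1)^{-3}.$$
By (\ref{chain}) and the identity $f^-_{M,t}+f^0_{M,t}+f^+_{M,t}=1$, we have $|S_n(t)-Z_n(f^-_{M,t})|\le\sqrt\chi\,\Xi+2\max_l|d_{M,l}|$. Therefore
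\begin{equation}
\limsup_{n\to\infty}\E\sup_t|S_n(t)-Z_n(f^-_{M,t})|^2\le K\chi/(M+1). \label{approx}
\end{equation}
If $|t-s|\le2^{-M}$, then $f^-_{M,t}$ and $f^-_{M,s}$ differ by at most one hat. Thus
$$\limsup_{n\to\infty}\E\sup_{|t-s|\le2^{-M}}|S_n(t)-S_n(s)|^2\le K\chi/(M+1).$$
Since $S_n(0)=0$ a.s., tightness and the continuity of the limit paths follow from \cite[Theorem 15.5]{B1968}. Finally, (\ref{approx}) shows that for each $t$ the sequence $S_n(t)^2$ is uniformly integrable. This gives the convergence of the covariance functions. $\square$

\textbf{Proof of Theorem 3}. The lower bound holds because $\int_0^1S=\sum_ia_i(1/2-X_i)$. For the rest we may take $p\ge2$.

Under {\sf(SI)} the function $H_{ij}(x,y)=\Prob(X_i\le x,X_j\le y)-xy\ge0$ is concave in each argument \cite[Corollary 5.2.11]{N2006}, and this is also true for $i=j$. The integral of a nonnegative concave function over $[0,1]$ is at least half of its maximum. Since $\iint H_{ij}=c_{ij}$, we get $H_{ij}\le4c_{ij}$, which is the inequality from \cite{M2004} used in \cite{D2015}. Concavity then gives $|\partial H_{ij}/\partial x|\le4c_{ij}/(x\wedge(1-x))$ for a.e. $x$.

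Let $m\ge1$. The supports of the hats $u=u_{m,l}$ with odd $l$ tile $[0,1]$. On the $k$-th of these intervals, counted from the nearer end of $[0,1]$, the oscillation of $H_{ij}(\cdot,y)$ is at most $8c_{ij}/k$. As $\int u'=0$ and $\int|u'|=2$, Hoeffding's formula yields
$$\cov(u(X_i),u(X_j))=\iint u'(x)u'(y)H_{ij}(x,y)\,dx\,dy\le16c_{ij}/k.$$
Hence $\sum_{l\text{ odd}}\E d_{m,l}^2\le Km\sum_{i,j}a_ia_jc_{ij}$. By (\ref{haar}), $\|S^{(m)}\|_p^2\le\delta^{2/p}\sum_{l\text{ odd}}d_{m,l}^2$, and so
$$\E\|S-P_MS\|_p^2\le K\Big(\sum_{m>M}\sqrt m\,2^{-m/p}\Big)^2\sum_{i,j}a_ia_jc_{ij},\qquad M\ge0.$$
Since $\E(P_0S)^2=\sum_{i,j}a_ia_jc_{ij}$, the case $M=0$ gives the upper bound. Letting $M\to\infty$ and using (\ref{schur}), we get tightness. The limit points are identified by Lemma 4, as before. $\square$

\textbf{Proof of Theorem 4}. Put $\theta_m=8^{-m}$ if $p\le3$, and $\theta_m=16^{-m}$ if $p>3$. As $\varphi$ is nondecreasing, $\liminf_m\theta_m^{-\gamma_p}\varphi(\theta_m)=0$. Choose an infinite set $\mathcal{M}\subset\mathbb{N}$ such that
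$$\sum_{m\in\mathcal{M}}\theta_m^{-\gamma_p}\varphi(\theta_m)<\infty.$$
For each $m\in\mathcal{M}$ we mark some dyadic subintervals of $[0,1]$ of length $2^{-m}$. If $p\le3$, we mark all of them. If $p>3$, we mark only $[2^{-m},2^{1-m}]$. Set $L_I=\lceil\theta_m^{-\gamma_p}\rceil$ for a marked interval $I$ of length $2^{-m}$, and $L_I=1$ for all other dyadic intervals.

Let $\xi_k^I$, where $I$ is dyadic and $k\in\mathbb{Z}$, be independent standard normal variables, and let $\epsilon_k^I$ be the sign of $\xi_k^I+\dots+\xi^I_{k+L_I-1}$. To define $X_k$, start from $[0,1]$ and pass from the current interval $I$ to its right half if $\epsilon_k^I=1$, and to its left half otherwise. Let $X_k$ be the common point of the intervals obtained. The sequence $\{X_k\}$ is strictly stationary with uniform marginals. It is associated, since $X_k$ is a limit of nondecreasing functions of finitely many of the independent variables $\xi_j^I$.

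We first estimate the covariances. Fix $k\in\mathbb{N}$ and let $\mathcal{I}$ be the collection of maximal dyadic intervals with $L_I>k$. Let $\mathcal{G}$ be generated by the sequences $\xi^J$ with $J$ contained in a member of $\mathcal{I}$. For all other $J$ the signs $\epsilon_0^J$ and $\epsilon_k^J$ are independent. So $X_0$ and $X_k$ are conditionally independent given $\mathcal{G}$. The descent reaches an interval $I$ with probability $|I|$, whence
$$\E(X_j\,|\,\mathcal{G})=\frac12+\sum_{I\in\mathcal{I}}|I|^2\left(V_j^I-\frac12\right).$$
Here $V_j^I$ is the relative position in $I$ of the point obtained by descending from $I$. It is uniform on $[0,1]$, and the sequences $V^I$, $I\in\mathcal{I}$, are independent. Let $m$ be the least element of $\mathcal{M}$ with $\theta_m^{-\gamma_p}>k$. Then
$$\cov(X_0,X_k)\le\frac1{12}\sum_{I\in\mathcal{I}}|I|^4\le\theta_m\le k^{-1/\gamma_p}.$$
A given $m$ corresponds to at most $\theta_m^{-\gamma_p}$ values of $k$, so $\sum_k\varphi(\cov(X_0,X_k))<\infty$.

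Now we bound $G_n$ from below. Put $g_I(t)=\dist(t,\mathbb{R}\setminus I)$. By construction,
$$\E(G_n(t)\,|\,\xi^I)=-g_I(t)\,n^{-1/2}\sum_{k=1}^n\epsilon_k^I,\qquad\sum_{k\in\mathbb{Z}}\cov(\epsilon_0^I,\epsilon_k^I)=\frac2\pi\sum_{|k|<L_I}\arcsin\left(1-\frac{|k|}{L_I}\right)\ge\frac{L_I}2.$$
For different $I$ these conditional expectations are independent and centered. By Bessel's inequality, for bounded $h$ and $N\in\mathbb{N}$
$$\lim_{n\to\infty}\var\int hG_n\ge\var\int hY_N,\qquad Y_N=\sum_{I\text{ marked},\;|I|\ge2^{-N}}(L_I/2)^{1/2}\zeta_Ig_I,$$
where the $\zeta_I$ are independent standard normal variables. The covariances of $\{X_k\}$ are summable. So the limit on the left exists, and by Lemma 4 the processes $P_MG_n$ converge in law to a centered Gaussian vector. Its covariance matrix dominates that of $P_MY_N$. By Anderson's inequality \cite{A1955}, the larger covariance gives the smaller probability to every symmetric convex set. Since $\|P_MG_n\|_p\le\|G_n\|_p$, on letting $M\to\infty$ we obtain
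$$\limsup_{n\to\infty}\Prob(\|G_n\|_p\le x)\le\Prob(\|Y_N\|_p\le x),\qquad x>0,\quad N\in\mathbb{N}.$$
It remains to check that $\|Y_N\|_p\to\infty$ in probability.

If $p>3$, the marked intervals do not overlap, $L_I\ge|I|^{-2-2/p}$ and $\|g_I\|_p\ge|I|^{1+1/p}/8$. Thus $12\|Y_N\|_p$ is at least the $\ell_p$ norm of a growing number of independent standard normal variables. This norm tends to infinity a.s., also when $p=\infty$.

If $p\le3$, then $L_I=|I|^{-2}$ for marked $I$, and
$$\var\,Y_N(t)=\frac12\sum_{m\in\mathcal{M},\;m\le N}\dist(2^mt,\mathbb{Z})^2.$$
The $m$-th term of the sum is at least $1/16$ whenever the binary digits of $t$ in positions $m+1$ and $m+2$ differ. For a.e. $t$ this happens for infinitely many $m\in\mathcal{M}$, so the variance tends to infinity. Hence $|Y_N|\to\infty$ in measure on $\Omega\times[0,1]$, and $\|Y_N\|_p\ge\|Y_N\|_1\to\infty$ in probability. $\square$

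\renewcommand{\refname}{\normalsize\textbf{References}}
\end{document}
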